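# Tight Average-Case Rates of ADMM for Strongly Regularized Graph-Guided Fused Lasso on Grids of Dimension Three and Higher

Claude

*Autonomous unpublished manuscript*

***Abstract*—The linear convergence guarantee of loopless variance reduced stochastic ADMM (LVR-SADMM) needs a constraint matrix of full row rank, which graph-guided models lack. This article determines the rate that holds instead for the fused Lasso on large grids of dimension $d\ge3$. We assume a well-conditioned least-squares loss whose components share one design matrix, Gaussian noise, a signal of small total variation per vertex, and regularization above a constant multiple of the noise level. Started from the least-squares estimate, LVR-SADMM without dual resets, and also classical ADMM, has mean-square optimization error $\Theta(k^{-d/2})$ per vertex. This holds after a constant burn-in and up to a horizon that grows polynomially with the grid. A restarted variant attains $\mathcal O(k^{-d})$, and for denoising no method limited to $k$ rounds of neighbor communication does better. All constants are independent of the grid size. For weakly regularized denoising, the error is instead $\mathcal O(\exp(-ck^{1/3}))$. The main tool is a Nash inequality for capacity-constrained flows that depend on the noise in a Lipschitz way.**

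***Index Terms*—Alternating direction method of multipliers (ADMM), average-case complexity, graph-guided fused Lasso, loopless algorithm, Nash inequality.**

## I. Introduction

Graph-guided models estimate a signal on a network while encouraging neighboring values to agree. They arise in Internet of Things (IoT) sensing, volumetric imaging and structured regression. This article considers
$$\min_{x,y}\ \frac1n\sum_{i=1}^nf_i(x)+\tau\|y\|_1\quad\text{s.t.}\quad Ax=y,\tag{1}$$
where $A$ is the incidence matrix of a graph. Models of this kind are standard benchmarks for variance reduced stochastic ADMM [1]–[3].

### A. Motivations

Liu *et al.* [1] introduced LVR-SADMM and gave a linear rate for strongly convex losses when $A$ has full row rank. The graph-guided matrices in their experiments have more rows than columns, and so does the incidence matrix of a large grid. The theorem therefore misses the problems for which the method was designed.

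Polyhedral error bounds recover linear convergence on each fixed instance [4], but with instance-dependent constants. On a large network, the relevant question is how fast the error per vertex decays on typical data, uniformly in the network size. We answer this question for strongly regularized problems on grids. The rate is a power law whose exponent is set by the dimension.

### B. Main Contributions

We work on a grid of side $M$ and dimension $d\ge3$, with a well-conditioned least-squares loss and Gaussian noise (Assumptions 1–3). Items 1–4 also need strong regularization (Assumption 4). Below, $\mathrm{TV}(s)$ is the total variation of the signal per vertex.

1. *Exact Rate:* The last iterate has error $\Theta(k^{-d/2})$ for $C\le k\le cM^2$ and $\mathrm{TV}(s)\le ck^{-1-d/2}$. This holds for every fixed penalty parameter (Theorem 1).
2. *Linear Convergence Without Full Row Rank:* For constant signals, with high probability, the error bound halves every $\mathcal O(M^2)$ iterations (Theorem 2).
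3. *Acceleration:* A restarted variant has error $\mathcal O(k^{-d}+\mathrm{TV}(s))$ for $k\le M$ (Theorem 4).
4. *Optimality:* For denoising, with $k\le cM$ and $\mathrm{TV}(s)\le ck^{-d}$, every method with communication radius $k$ has error $\Omega(k^{-d})$ on $s$ or on a constant shift of $s$ (Theorem 5).
5. *Change of Regime:* For weakly regularized denoising of any signal, the error is $\mathcal O(\exp(-ck^{1/3}))$ (Theorem 3).

In our model the variance reduced gradient estimator is exact. The results thus isolate the effect of the constraint, and they do not cover sampling noise from unequal component Hessians.

### C. Roadmap

Section II gives the model and earlier work. Section III analyzes LVR-SADMM. Section IV treats acceleration and the lower bound, and Section V concludes. All proofs are in the Appendix.

## II. Preliminaries

### A. Notations and Common Assumptions

We write $\|x\|_Q^2=x^TQx$ and $t_+=\max(t,0)$.

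*Assumption 1:* The graph is the nearest-neighbor grid on $V=\{1,\dots,M\}^d$, where $d\ge3$ and $M\ge2$ is a power of two. For an oriented edge $e=(v,v')$, $(Ax)_e=x_v-x_{v'}$.

Thus $\|A\|_2^2\le4d$. Put $N=M^d$.

*Assumption 2:* The losses are $f_i(x)=\frac12\|Xx-Xs-\sqrt n\,\zeta_i\|^2$. The signal $s$ is deterministic, the $\zeta_i$ are independent standard Gaussian vectors, and $\Sigma=X^TX$ satisfies $I\preceq\Sigma\preceq LI$.

The unit noise level and the lower bound $I$ are normalizations. We call $X=I$ the *denoising* case. Up to an additive constant, the average loss is
$$f(x)=\tfrac12\|x-a\|_\Sigma^2,\qquad a=s+\Sigma^{-1/2}\xi,$$
where $a$ is the least-squares estimate and $\xi$ is standard Gaussian.

*Assumption 3:* The penalty $\beta>0$, step size $\eta>0$ and proximal matrix $G$ are fixed, and $\eta\Sigma\preceq G\preceq\gamma I$.

For $\eta\le1/L$, this covers both choices in [1], namely $G=I$ and $G=\gamma I-\beta\eta A^TA\succeq I$. The choice $G=\eta\Sigma$ gives classical ADMM.

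*Assumption 4:* $\tau\ge\tau_+\sqrt L$, where $\tau_+$ depends only on $d$ and is fixed in Appendix B.

Let $x^*$ minimize $F(x)=f(x)+\tau\|Ax\|_1$, and let $F^*=F(x^*)$. Define
$$\mathrm{Err}(x)=\frac1N\mathbb E\|x-x^*\|^2,\qquad\mathrm{TV}(s)=\frac1N\|As\|_1.$$
Positive constants $c,C$ depend only on $d,L,\tau,\beta,\eta,\gamma$. Constants $c_d,C_d$ depend only on $d$. None depends on $M$, $n$ or $s$.

### B. Related Work

ADMM and related primal-dual methods are proximal point iterations in a suitable metric [5]. For (1), standard worst-case analysis gives error $\mathcal O(1/k)$ with fixed parameters and averaging, and $\mathcal O(1/k^2)$ with acceleration [6]. Grid-independent sublinear bounds for preconditioned methods appear in [7].

Instance-dependent linear rates follow from error bounds or local analysis [4], [8], [9]. Restarting from averages [9] and increasing the penalty geometrically [10] are known ways to exploit error bounds. For matrix games, smoothed analysis gives linear rates whose constants are polynomial in the problem size [11].

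The closest average-case result concerns a linear problem. Berthier, Bach and Gaillard [12] study averaging of independent values on networks of dimension $d$. They obtain $k^{-d/2}$ for simple gossip and $k^{-d}$ for a polynomial acceleration.

Level sets of total variation minimizers are Ising ground states [13]. The random-field Ising model has long-range order at weak disorder in three dimensions [14], [15], and exponentially decaying correlations in two [16].

### C. Comparison With Related Work

Our upper bounds improve on the worst-case exponents for every $d\ge3$, and both come with matching lower bounds. To our knowledge, these are the first tight size-independent rates for (1) in this regime.

The spectral analysis of [12] corresponds to $\tau=\infty$. It does not apply at fixed $\tau$. For example, in denoising, a vertex whose datum exceeds those of all its neighbors by more than $4d\tau$ is a strict local maximum of $x^*$. Saturated edges therefore have positive density. They depend on the data and change during the run.

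We use the coarse-graining argument of Fisher, Fröhlich and Spencer [17], and apply it to Lipschitz functions of the noise as Ding and Zhuang [15] do. The passage from a functional inequality to a decay rate follows Nash [18]. The new step is to prove such an inequality for the constrained dual problem and to apply it along the ADMM trajectory.

## III. Average-Case Convergence of LVR-SADMM

### A. The Algorithm

Since $\nabla f_i(x)-\nabla f_i(\tilde x)=\Sigma(x-\tilde x)$, the variance reduced estimator equals $\nabla f(x)$ for every mini-batch and every snapshot $\tilde x$. The version of LVR-SADMM without dual resets [1, Algorithm 2], written with a general $G$, is therefore
$$\begin{aligned}
y^k&=\arg\min_y\ \tau\|y\|_1+\tfrac\beta2\|Ax^{k-1}-y+\lambda^{k-1}\|^2,\\
x^k&=\arg\min_x\ \langle\nabla f(x^{k-1}),x\rangle+\tfrac1{2\eta}\|x-x^{k-1}\|_G^2+\tfrac\beta2\|Ax-y^k+\lambda^{k-1}\|^2,\\
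\lambda^k&=\lambda^{k-1}+Ax^k-y^k.
\end{aligned}\tag{2}$$
We initialize $x^0=a$ and $\lambda^0=-Aa$. Then $(x^1,\lambda^1)=(a,0)$, so starting from a zero multiplier only shifts the index.

A *flow* is an element of $\mathcal U=\{u:\|u\|_\infty\le\tau\}$. Let $\Pi$ be the projection onto $\mathcal U$. Set $u^k=\Pi(\beta Ax^k+\beta\lambda^k)$ and $z^k=(x^k,u^k)$, so that $z^0=(a,0)$.

The $y$-update gives $\beta(Ax^{k-1}-y^k+\lambda^{k-1})=u^{k-1}$. Hence $u^k=\Pi(u^{k-1}+\beta A(2x^k-x^{k-1}))$. With $\Delta z^k=z^k-z^{k-1}$, (2) becomes
$$\begin{pmatrix}\Sigma(x^k-a)+A^Tu^k\\-Ax^k+\nu^k\end{pmatrix}=-H\Delta z^k,\qquad H=\begin{pmatrix}W&-A^T\\-A&I/\beta\end{pmatrix}.\tag{3}$$
Here $\nu^k$ is normal to $\mathcal U$ at $u^k$, and $W=G/\eta-\Sigma+\beta A^TA$. Assumption 3 gives $\|(x,u)\|_H^2\ge\|u-\beta Ax\|^2/\beta$.

### B. Convergence Analysis

*1) Convergence Criterion:* The Lagrangian $\mathcal L(x,u)=f(x)+\langle u,Ax\rangle$ is minimized over $x$ at $x(u)=a-\Sigma^{-1}A^Tu$. The dual gap $\mathcal E(u)=F^*-\mathcal L(x(u),u)$ satisfies
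$$\mathcal L(x,u)=F^*-\mathcal E(u)+\tfrac12\|x-x(u)\|_\Sigma^2.\tag{4}$$
Because $F=\max_{u\in\mathcal U}\mathcal L(\cdot,u)$, every flow $u$ and every $\phi\in\mathbb R^V$ obey
$$\tfrac12\|x(u)-x^*\|_\Sigma^2\le\mathcal E(u)\le\tfrac12\|x(u)-\phi\|_\Sigma^2+\tau\|A\phi\|_1-\langle u,A\phi\rangle.\tag{5}$$
For a sufficiently large constant $C_0$, our Lyapunov function is
$$\Phi^k=F^*-\mathcal L(z^k)+C_0R_k,\qquad R_k=\|\Delta z^k\|_H^2.$$

For $e=(v,v')$, write $u_{vv'}=u_e=-u_{v'v}$. Call the arc $v\to v'$ *open* if $u_{vv'}<\tau$, and define
$$g_u(\phi)^2=\sum_{v\to v'\text{ open}}(\phi_v-\phi_{v'})_+^2.$$

*2) Key Lemmas:* The first two lemmas are deterministic and use Assumptions 1–3.

*Lemma 1 (Stability):* Consider two runs of (3) with data $a,a'$ and arbitrary starting points. For any $r\in\mathbb R^V$, put $\delta a=a-a'-r$ and $\delta z=(\delta x,\delta u)=(x-x'-r,\,u-u')$. Let $\Gamma=\|\delta a\|_\Sigma^2+4\tau\|Ar\|_1$. Then
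$$\|\delta z^k\|_H^2+\sum_{j=1}^k\|\delta x^j\|_\Sigma^2\le\|\delta z^0\|_H^2+k\Gamma,\qquad\|\delta x^*\|_\Sigma^2\le\Gamma.$$

*Lemma 2 (Descent):* We have $\Phi^1\le CN$. For $k\ge1$, $R_{k+1}\le R_k$ and
$$\Phi^k\ge\max\{\mathcal E(u^k),\tfrac14\|x^k-x^*\|^2\},$$
$$\Phi^k-\Phi^{k+1}\ge\tfrac12R_{k+1}+\|\Delta x^{k+1}\|_\Sigma^2+\tfrac1{2\beta}\|\Delta u^{k+1}\|^2.\tag{6}$$
For every $m\ge1$ and every flow $w$ with $\mathcal E(w)\le\Phi^k$,
$$\Phi^{k+m}\le\mathcal E(w)+\frac{\|w-u^k\|^2}{2\beta m}+\frac C{\sqrt m}\Phi^k.\tag{7}$$

The next two lemmas use Assumptions 1, 2 and 4, with $s=0$. Fix
$$\varepsilon=2^{-d-6},\qquad\Lambda=\sqrt{L(1+4/\varepsilon)}.$$
Call a random flow $u=u(\xi)$ *regular* if $A^Tu$ is an odd, $\Lambda$-Lipschitz function of $\xi$.

*Lemma 3 (Nash Inequality):* For every regular flow $u$ and every power of two $\ell$ with $1\le\ell\le M$,
$$\mathbb E\,\mathcal E(u)\le C\big(\ell^2\,\mathbb E\,g_u(x(u))^2+N\ell^{-d}\big).$$

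*Remark 1:* The quantity $g_u(x(u))$ is the norm of the smallest subgradient of the constrained dual objective. Lemma 3 is thus an average-case Łojasiewicz inequality. It takes the place of the rank assumption.

*Lemma 4 (Progress at One Scale):* Let $0<T\le M^2$, and let $u(\xi)$ be an odd, $\sqrt{8T}$-Lipschitz flow. There is a random flow $w$ with $\mathcal E(w)\le\mathcal E(u)$ and
$$\mathbb E\big[\mathcal E(w)+\|w-u\|^2/T\big]\le3\varepsilon\,\mathbb E\,\mathcal E(u)+CNT^{-d/2}.$$

These lemmas lead to the main result.

**Theorem 1:** Under Assumptions 1–4, there are constants $c,C$ such that the iterates (2) satisfy
$$ck^{-d/2}\le\mathrm{Err}(x^k)\le Ck^{-d/2}$$
whenever $C\le k\le cM^2$ and $\mathrm{TV}(s)\le ck^{-1-d/2}$.

*Discussion 1:* Suppose that $s$ consists of the cell averages of a fixed function of bounded variation on $[0,1]^d$, possibly with jumps. Then $\mathrm{TV}(s)=\mathcal O(1/M)$, and Theorem 1 holds up to $k$ of order $M^{2/(d+2)}$. The design matrix may be dense. Changing the mini-batch size, the snapshot probability or the fixed penalty cannot change the exponent.

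### C. Extensions to Long Horizons and Weak Regularization

The smallest nonzero eigenvalue of $A^TA$ is of order $M^{-2}$. For constant signals, it gives a valid linear rate with high probability.

**Theorem 2:** Let Assumptions 1–4 hold, and let $s$ be constant. With probability at least $1-C\exp(-cM^{1/(6d)})$,
$$\|x^k-x^*\|^2\le CN\exp(-ck/M^2)\quad\text{for all }k\ge1.$$

The power law of Theorem 1 disappears at weak regularization.

**Theorem 3:** Let Assumptions 1–3 hold with $X=I$ and $0<\tau\le1/(12d^2(4d+1))$. Then $\mathrm{Err}(x^k)\le C\exp(-ck^{1/3})$ for every signal and every $k\ge1$.

## IV. Accelerated ADMM and Its Optimality

### A. A Restarted Algorithm

Algorithm 1 runs (3) with $G/\eta=\omega I-\beta A^TA$. After each stage it restarts from the averages and doubles the penalty, combining the devices of [9] and [10].

**Algorithm 1** Restarted linearized ADMM

> **Initialize:** $\bar x_0=a$, $\bar u_0=0$.
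>
> **For** $j=1,2,\dots$:
> 1. Set $\omega_j=2^j\lceil L\rceil$, $\beta_j=\omega_j/(32d)$, $m_j=\omega_j/\varepsilon$ and $(x^0,u^0)=(\bar x_{j-1},\bar u_{j-1})$.
> 2. For $i=1,\dots,m_j$, compute
> $$x^i=x^{i-1}-\omega_j^{-1}\big(\nabla f(x^{i-1})+A^Tu^{i-1}\big),\qquad u^i=\Pi\big(u^{i-1}+\beta_jA(2x^i-x^{i-1})\big).$$
> 3. Set $(\bar x_j,\bar u_j)=m_j^{-1}\sum_{i=1}^{m_j}(x^i,u^i)$.

**Theorem 4:** Let Assumptions 1, 2 and 4 hold. Let $\hat x^k$ be the latest $\bar x_j$ available after $k$ inner iterations in total. Then, for $1\le k\le M$,
$$\mathrm{Err}(\hat x^k)\le C\big(k^{-d}+\mathrm{TV}(s)\big).$$

### B. A Lower Bound for Local Methods

In the denoising case, call a method *$k$-local* if its output at $v$ depends only on the measurements within $\ell_\infty$-distance $k$ of $v$ and on an independent, possibly shared, random seed.

**Theorem 5:** Let Assumptions 1, 2 and 4 hold with $X=I$. Suppose that $1\le k\le cM$ and $\mathrm{TV}(s)\le ck^{-d}$. Every $k$-local method has $\mathrm{Err}\ge ck^{-d}$ for at least one of the signals $s$ and $s+\frac12(2k+1)^{-d/2}\mathbf 1$.

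### C. Consequences for IoT Networks

Any protocol with $k$ rounds of neighbor communication is $k$-local, whatever its message sizes and local computation. Algorithm 1 is such a protocol when $X=I$.

Consider strongly regularized denoising of a signal of bounded variation, known at best up to an additive constant, on a sufficiently large three-dimensional grid. Reaching a small error $\epsilon$ takes $\Theta(\epsilon^{-1/3})$ rounds with the best protocol and $\Theta(\epsilon^{-2/3})$ iterations with fixed-parameter ADMM. Theorem 5 does not cover global operations, such as inner products or the pseudo-inverse in [1, Algorithm 1].

## V. Conclusion and Further Work

For strongly regularized least-squares fused Lasso with Gaussian noise and signals of small total variation, ADMM converges at the rate $k^{-d/2}$ on large grids of dimension $d\ge3$. Restarting gives $k^{-d}$, which is optimal among local denoising methods.

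The range of $\tau$ between Theorems 1 and 3 remains open. So do logistic losses, unequal component Hessians and general graphs.

## Appendix

We use two standard facts about a standard Gaussian vector $\xi$ [19].

- **(G1)** A real $K$-Lipschitz function of $\xi$ has variance at most $K^2$. It deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2K^2)}$.
- **(G2)** If $\mathbb P(\xi\in\mathcal S)\ge1/2$, then $\mathbb P(\mathrm{dist}(\xi,\mathcal S)\ge t)\le e^{-t^2/2}$.

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* Subtract the two copies of (3) and take the inner product with $\delta z^k$. Monotonicity of the normal cone gives
$$\tfrac12\|\delta z^{k-1}\|_H^2-\tfrac12\|\delta z^k\|_H^2\ge\langle\Sigma(\delta x^k-\delta a),\delta x^k\rangle-\langle Ar,\delta u^k\rangle\ge\tfrac12\|\delta x^k\|_\Sigma^2-\tfrac12\Gamma.$$
Summing proves the first claim. For the second, start both runs at saddle points, divide by $k$, and let $k\to\infty$. ∎

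*Proof of Lemma 2:* Subtracting (3) at consecutive times and pairing with $\Delta z^k$ gives $R_{k-1}-R_k\ge2\|\Delta x^k\|_\Sigma^2$ for $k\ge2$.

Expand the quadratic $\mathcal L$ at $z^k$, and use (3) and $\langle\nu^k,\Delta u^k\rangle\ge0$. Dropping the superscript $k$ on increments,
$$\begin{aligned}\mathcal L(z^{k-1})-\mathcal L(z^k)&\le\|\Delta x\|_W^2+\tfrac12\|\Delta x\|_\Sigma^2+\langle A\Delta x,\Delta u\rangle-\tfrac1\beta\|\Delta u\|^2\\&=\tfrac32\|\Delta x\|_W^2+\tfrac12\|\Delta x\|_\Sigma^2-\tfrac12R_k-\tfrac1{2\beta}\|\Delta u\|^2.\end{aligned}$$
These two inequalities give (6) when $C_0$ is large.

The first row of (3) implies
$$\|\Sigma(x^k-x(u^k))\|^2\le\|H\|_2R_k.\tag{8}$$
For $C_0\ge\|H\|_2$, (4) then gives $\Phi^k\ge\mathcal E(u^k)+\frac12\|x^k-x(u^k)\|_\Sigma^2$. Together with (5), this proves the lower bounds on $\Phi^k$.

Since $z^1=(a,\Pi(\beta Aa))$, we have $R_1\le CN$ and $F^*-\mathcal L(z^1)\le\tau\|Aa\|_1-\langle u^1,Aa\rangle\le dN\tau^2/\beta$. Thus $\Phi^1\le CN$.

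For $j>k$, use $\mathcal L(x^j,w)\ge F^*-\mathcal E(w)$ and the second row of (3):
$$\begin{aligned}F^*-\mathcal L(z^j)-\mathcal E(w)&\le\langle Ax^j,w-u^j\rangle\\&\le\frac{\|w-u^{j-1}\|^2-\|w-u^j\|^2}{2\beta}+\|\Delta x^j\|_\Sigma\,\|x(w)-x(u^j)\|_\Sigma.\end{aligned}$$
The last factor is at most $\sqrt{8\Phi^k}$ by (5). Over $k<j\le k+m$, (6) gives $\sum\|\Delta x^j\|_\Sigma\le\sqrt{m\Phi^k}$ and $\sum R_j\le2\Phi^k$. Summing and using $m\Phi^{k+m}\le\sum\Phi^j$ proves (7). ∎

### B. Two Geometric Lemmas

For a rectangular box $Q\subset V$ with sides at most $\ell$,
$$\sum_{v,v'\in Q}|\phi_v-\phi_{v'}|\le\ell|Q|\sum_{e\subset Q}|(A\phi)_e|.\tag{9}$$
To see this, join $v$ to $v'$ by changing the coordinates in order. Each edge is used by at most $\ell|Q|$ pairs.

A *drop* is a nonempty connected set $D$ with connected complement and $|D|\le N/2$. Its edge boundary $\partial D$ is its *contour*. We need two facts.

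First, a contour is connected when edges on a common unit square count as adjacent (see [20]). Otherwise, a nonempty proper part of it would meet every unit square, and hence every cycle, an even number of times. That part would be a cut, although $\partial D$ is a minimal cut.

Second, every set $S$ with $\emptyset\ne S\ne V$ has a decomposition
$$\mathbf 1_S=\text{constant}+\sum\pm\mathbf 1_D,\tag{10}$$
where the contours of the drops $D$ partition $\partial S$. Indeed, for each component $S_0$ of $S$, write $\mathbf 1_{S_0}=1-\sum\mathbf 1_B$ over the components $B$ of $V\setminus S_0$. Both $B$ and its complement are connected, and we take $D$ to be the smaller.

For $\rho\in\mathbb R^V$, write $\rho(D)=\sum_{v\in D}\rho_v$.

*Lemma 5:* Every drop satisfies $|D|\le C_d|\partial D|^{3/2}$. If $\rho(\xi)$ is odd and $\Lambda$-Lipschitz, then for all $v\in V$, $r\ge1$ and $q\ge C_d$,
$$\mathbb P\big(\exists\text{ drop }D\ni v:\ |\partial D|\ge r,\ |\rho(D)|>q\Lambda|\partial D|\big)\le C_d\exp(-c_dq^2r^{1/4}).$$

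*Proof:* We follow the coarse-graining of [17]. Fix $m=|\partial D|$. Let $D_j$ be the union of the dyadic cubes of side $2^j$ in which $D$ has a strict majority. By (9), $|D\triangle D_j|\le2^jm$.

Call two face-adjacent cubes a *mixed pair* if exactly one lies in $D_j$. By (9), their union contains at least $2^{j(d-1)}/4$ contour edges. There are therefore at most $p_j=8dm2^{-j(d-1)}$ mixed pairs.

Let $J$ be the first index with $p_J<1$ or $2^J=M$. Then $D_J$ has no mixed pair, so it is empty because $|D|\le N/2$. Moreover $2^J\le C_d\sqrt m$, since $d\ge3$. Hence $|D|\le2^Jm\le C_dm^{3/2}$.

Now let $v\in D$. The contour comes within distance $C_d|D|^{1/d}$ of $v$ and is connected, so some walk from $v$ of length at most $C_dm$ visits all of it. For $j<J$, choose one contour edge in each mixed pair and list these edges in the order of the walk. Pad a nonempty list by repetition to $p=\lfloor p_j\rfloor$ entries.

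The successive displacements form a vector in $\mathbb Z^{dp}$ of $\ell_1$-norm at most $C_dm$. There are at most $(C_d(1+m/p))^{dp}$ such vectors. Each listed position belongs to at most $2d$ pairs of cubes, and the mixed pairs determine $D_j$ up to complement. Thus $(D_j,D_{j+1})$ takes at most $\exp(C_d(j+1)p_j)$ values.

Since $|D_j\triangle D_{j+1}|\le3\cdot2^jm$, (G1) bounds the probability that some value has $|\rho(D_j)-\rho(D_{j+1})|>q\Lambda m2^{-j/4}/7$ by
$$2\exp\big(C_d(j+1)m2^{-j(d-1)}-c_dq^2m2^{-3j/2}\big).$$
For $q\ge C_d$, this is at most $2\exp(-c_dq^2m^{1/4})$, because $d-1\ge2$ and $2^j\le C_d\sqrt m$. If none of these events occurs, telescoping gives $|\rho(D)|\le q\Lambda m$. Sum over $j<J$ and $m\ge r$. ∎

Choose an admissible $q_d\ge1$ for which the bound at $r=1$ is at most $1/32$. Set $\tau_+=4q_d\sqrt{1+4/\varepsilon}$, so that Assumption 4 reads $\tau\ge4q_d\Lambda$.

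For a flow $u$ with $\rho=A^Tu$, the net flow out of $D$ is $\rho(D)$. Call $D$ *heavy* if $|\rho(D)|>\tau|\partial D|/2$. If $D$ is not heavy, then in either direction at least a quarter of the arcs across $\partial D$ are open.

Let $\mathcal K_u$ be the convex cone of functions that are nondecreasing along open arcs. Its elements satisfy $\langle u,A\phi\rangle=\tau\|A\phi\|_1$, so (5) gives
$$\mathcal E(u)\le\tfrac L2\,\mathrm{dist}(x(u),\mathcal K_u)^2.\tag{11}$$
Call a signed drop $\pm\mathbf 1_D$ *blocked* if it lies in $\mathcal K_u$. Its contour is then saturated in one direction, so $D$ is heavy.

*Lemma 6:* Fix a flow $u$ and $\phi\in\mathbb R^V$. Call a heavy drop *active* if $A\phi\ne0$ on every edge of its contour. Let $Z$ be the set of vertices that lie in no active drop and have $\phi_v=0$. Suppose that every active drop has at most $\ell$ vertices, and that $Z$ contains at least $1/8$ of each dyadic cube of side $\ell$. Then $\phi=\hat\phi+\psi$, where

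1. $\hat\phi$ is a nonnegative combination of blocked active drops;
2. each $(A\psi)_e$ lies between $0$ and $(A\phi)_e$;
3. $\|\psi\|\le C_d\,\ell\,g_u(\phi)$.

*Proof:* Among nonnegative combinations $\hat\phi$ of blocked drops that satisfy property 2, choose one that maximizes $\|A\hat\phi\|_1$. On each edge, all nonzero gradients of blocked drops have the sign of $u_e$, so they never cancel. The admissible coefficients therefore form a compact set, and every drop used is active. In particular, $\psi=0$ on $Z$.

For $t\ne0$, let $S_t=\{\psi>t\}$, and let $o(t)$ count the open arcs leaving $S_t$. Put $S_t'=S_t$ for $t>0$ and $S_t'=V\setminus S_t$ for $t<0$. Then $S_t'$ misses $Z$. We claim that $|S_t'|\le33\ell\,o(t)$.

Assume $S_t'\ne\emptyset$, and decompose $\mathbf 1_{S_t}$ by (10). No term is blocked, since otherwise a small multiple of it could be moved from $\psi$ to $\hat\phi$, contradicting maximality. Each contour thus contributes at least one arc to $o(t)$. The heavy drops in the decomposition are active, so their sizes sum to at most $\ell\,o(t)$.

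Remove the heavy terms from the corresponding decomposition of $\mathbf 1_{S_t'}$, and call the result $\chi$. Then $\chi=0$ on $Z$ and $\|A\chi\|_1\le4o(t)$. Applying (9) in each cube gives $\|\chi\|_1\le32\ell\,o(t)$, which proves the claim.

It follows that
$$\|\psi\|^2=\int_{\mathbb R}2|t|\,|S_t'|\,dt\le66\ell\sum_{v\to v'\text{ open}}(\psi_v-\psi_{v'})_+(|\psi_v|+|\psi_{v'}|)\le C_d\,\ell\,g_u(\psi)\|\psi\|.$$
Property 2 gives $g_u(\psi)\le g_u(\phi)$. ∎

### C. Proofs of Lemmas 3 and 4

*Proof of Lemma 3:* Write $\rho=A^Tu$ and $x=x(u)$. Then $x$ is odd and $(1+\Lambda)$-Lipschitz in $\xi$. Partition $V$ into dyadic cubes $Q$ of side $\ell$. Let $Q^+$ be the set of vertices within $\ell_\infty$-distance $\ell$ of $Q$.

*Step 1: Bad cubes are rare.* Call a drop *small* if it has at most $\ell^{1/d}$ vertices. Call $Q$ *bad* if it meets a heavy drop that is not small, or if small heavy drops cover more than $1/8$ of it. We show that
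$$\mathbb P(Q\text{ is bad})\le C\exp(-c\ell^{1/(6d)}).\tag{12}$$
A drop that is not small has $|\partial D|\ge c_d\ell^{2/(3d)}$. Lemma 5 and a union bound over $Q$ handle the first alternative.

For the second, let $\kappa(t)=\min\{1,(4t/\tau-1)_+\}$ and
$$Y=\sum_{v\in Q}\kappa\Big(\max_{\text{small }D\ni v}\frac{|\rho(D)|}{|\partial D|}\Big).$$
Then $Y$ bounds the number of covered vertices, and $\mathbb EY\le|Q|/32$ by the choice of $q_d$. Each maximum is a $C_d$-Lipschitz function of the restriction of $\rho$ to the ball of radius $\ell^{1/d}$ about $v$. Each vertex lies in at most $C_d\ell$ such balls. By Cauchy–Schwarz, $Y$ is $C_d\ell^{(d+1)/2}$-Lipschitz in $\xi$. Now (G1) gives $\mathbb P(Y>|Q|/8)\le2\exp(-c_d\ell^{d-1})$, and (12) follows.

*Step 2: A small, slowly varying threshold.* Let $t_Q$ be the least $t\ge0$ such that $x_v\le t$ on at least a quarter of $Q$. By oddness, the set $\mathcal S$ of those $\xi$ for which $x_v\le0$ on at least half of $Q$ has probability at least $1/2$.

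Suppose that $t_Q(\xi)>t$ and $\xi'\in\mathcal S$. Then $x_v(\xi)-x_v(\xi')>t$ on at least a quarter of $Q$. By (G2),
$$\mathbb P(t_Q>t)\le\exp\Big(-\frac{t^2|Q|}{8(1+\Lambda)^2}\Big).\tag{13}$$
Set $\theta_Q=\max_{v\in Q^+}|x_v|$ if $Q$ is bad, and $\theta_Q=t_Q$ otherwise. By (G1), $\mathbb Ex_v^4\le C$. Hence (12), (13) and Cauchy–Schwarz give $\mathbb E\theta_Q^2\le C\ell^{-d}$.

Define $\theta_v=\sum_Q\theta_Q\,(1-\mathrm{dist}_\infty(v,Q^+)/\ell)_+$. The summands have bounded overlap, so
$$\mathbb E\big[\|\theta\|^2+\ell^2\|A\theta\|^2\big]\le C_d\ell^d\sum_Q\mathbb E\theta_Q^2\le CN\ell^{-d}.\tag{14}$$

*Step 3: Applying Lemma 6.* Let $\phi=(x-\theta)_+$. It vanishes on $Q^+$ for every bad $Q$. A heavy drop that is not small meets only bad cubes, so it is not active. A small drop that meets a bad cube $Q$ has its contour in $Q^+$, so it is not active either.

Thus $Z$ contains every bad cube. It also contains at least $\frac14-\frac18$ of every other cube. Lemma 6 gives
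$$\mathrm{dist}(\phi,\mathcal K_u)\le C_d\,\ell\,\big(g_u(x)+\|A\theta\|\big).$$

Repeat the construction for $(-u,-x)$ to obtain $\theta'$ and $\phi'=(-x-\theta')_+$. Since $\mathcal K_{-u}=-\mathcal K_u$ and $g_{-u}(-x)=g_u(x)$, the same bound holds for $-\phi'$, with $\theta'$ in place of $\theta$. Finally, $|x-\phi+\phi'|\le\theta+\theta'$ entrywise. Since $\mathcal K_u$ is a convex cone, (11) and (14) finish the proof. ∎

*Proof of Lemma 4:* For $t>0$, let $w$ minimize $\mathcal E(w)+\|w-u\|^2/(2t)$ over $\mathcal U$. Then $w=\Pi(u+tAx(w))$. On every arc that is open for $w$,
$$x(w)_v-x(w)_{v'}\le(w_{vv'}-u_{vv'})/t.\tag{15}$$
Comparing the objective at $w$ and $u$, and using (15), we get
$$\mathcal E(w)\le\mathcal E(u),\qquad\|w-u\|^2\le2t\,\mathcal E(u),\qquad g_w(x(w))^2\le2\mathcal E(u)/t.\tag{16}$$

By uniqueness, $w$ is odd in $\xi$. Let $\delta$ denote the difference between two values of $\xi$, and put $\rho=A^Tw$. The two optimality conditions give
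$$\langle\delta a-\Sigma^{-1}\delta\rho,\delta\rho\rangle\ge\langle\delta w-\delta u,\delta w\rangle/t\ge-\|\delta u\|^2/(4t).$$
Hence $\|\delta\rho\|_{\Sigma^{-1}}^2\le\|\delta\xi\|^2+\|\delta u\|^2/(2t)$. With $t=\varepsilon T$, the flow $w$ is regular and $\|w-u\|^2/T\le2\varepsilon\mathcal E(u)$.

Let $C_1\ge1$ be the constant in Lemma 3. Take the largest power of two $\ell\ge1$ with $2C_1\ell^2\le\varepsilon^2T$. Then $\ell\le M$, and Lemma 3 with (16) gives $\mathbb E\,\mathcal E(w)\le\varepsilon\,\mathbb E\,\mathcal E(u)+CNT^{-d/2}$.

If no such $\ell$ exists, then $T\le C$. In that case it suffices that $\mathbb E\,\mathcal E(w)\le\frac L2\mathbb E\|x(w)\|^2\le CN$, by (11) and (G1). ∎

### D. Proof of Theorem 1

We first take $s=0$. All iterates are then odd in $\xi$.

*Upper bound.* Let $m_0=\lceil4d\beta\rceil$, and let $(\tilde x,\tilde u)$ be the average of $z^k,\dots,z^{k+m_0-1}$. By Lemma 1 with $r=0$, both $\tilde u-\beta A\tilde x$ and $\beta A\tilde x$ have squared Lipschitz constant at most $\beta(k+C)$. Hence $\tilde u$ is $\sqrt{8\beta k}$-Lipschitz for $k\ge C$.

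Lemma 2 and convexity give $\mathcal E(\tilde u)\le\Phi^k$ and $\|\tilde u-u^k\|^2\le2\beta m_0\Phi^k$. Apply Lemma 4 to $\tilde u$ with $T=\beta k$, and then (7) with $m=k$:
$$\mathbb E\Phi^{2k}\le\big(3\varepsilon+C/\sqrt k\big)\mathbb E\Phi^k+CNk^{-d/2},\qquad C\le k\le M^2/\beta.$$
For large $k$, the first coefficient is below $2^{-d/2-1}$. Induction over doublings, monotonicity and $\Phi^1\le CN$ give
$$\mathbb E\Phi^k\le CNk^{-d/2},\qquad1\le k\le M^2/\beta.\tag{17}$$
The upper bound follows from Lemma 2.

*A large plateau.* Let $u^*$ be an optimal flow, and put $\rho^*=A^Tu^*=\Sigma(a-x^*)$. The map $a\mapsto x^*$ is firmly nonexpansive in the $\Sigma$-norm. Thus $\rho^*$ is odd and $\sqrt L$-Lipschitz in $\xi$.

Let $\mathcal R$ be the union of the heavy drops of $\rho^*$. Optimality gives $x^*\in\mathcal K_{u^*}$, so every term in the decomposition (10) of a superlevel set of $x^*$ is blocked. With Lemma 5, this shows that
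$$x^*\text{ is constant on }V\setminus\mathcal R,\qquad\mathbb P(v\in\mathcal R)\le\tfrac1{32}\ \text{ for all }v.\tag{18}$$

*Lower bound.* Let $\chi$ be a unit vector orthogonal to $\mathbf 1$. Let $\dot x$ be the derivative of $x^*$ with respect to $a$ in direction $\chi$. Almost surely, $\dot x_v=\dot x_{v'}$ whenever $x_v^*=x_{v'}^*$, because a Lipschitz function has zero gradient almost everywhere on its zero set. Firm nonexpansiveness and (18) give
$$\mathbb E\langle\Sigma\chi,\chi-\dot x\rangle\ge\mathbb E\|\chi-\dot x\|^2\ge\frac1{2N}\sum_{v,v'}\mathbb P(x_v^*=x_{v'}^*)(\chi_v-\chi_{v'})^2\ge\frac{15}{16}.$$
By Gaussian integration by parts, the left side equals $\mathbb E[\langle\chi,\rho^*\rangle\langle\Sigma^{1/2}\chi,\xi\rangle]$. Hence $\mathbb E\langle\chi,\rho^*\rangle^2\ge1/(2L)$.

On the other hand, $u^k$ is odd and $C\sqrt k$-Lipschitz by Lemma 1. So (G1) gives $\mathbb E\langle\chi,A^Tu^k\rangle^2\le Ck\|A\chi\|^2$.

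The cosine eigenvectors of $A^TA$ are indexed by $i\in\{0,\dots,M-1\}^d$ and have eigenvalues at most $\pi^2\|i\|^2/M^2$. Choose those with $0<\|i\|_\infty\le c_1M/\sqrt k$, with $c_1<1$ so small that $Ck\|A\chi\|^2\le1/(8L)$. For $k\le cM^2$, there are at least $cNk^{-d/2}$ of them. Summing over these orthonormal vectors,
$$\mathbb E\|\rho^*-A^Tu^k\|^2\ge cNk^{-d/2}.$$

Now $\Sigma(x^k-x^*)=(\rho^*-A^Tu^k)+\Sigma(x^k-x(u^k))$. Monotonicity of $R_k$, (6) and (17) give $\mathbb ER_k\le CNk^{-1-d/2}$. By (8), the second term is negligible for $k\ge C$, and the lower bound follows.

*General signals.* Couple the problems with signals $s$ and $0$ through the same $\xi$, and apply Lemma 1 with $r=s$. The two values of $\sqrt{\mathrm{Err}(x^k)}$ differ by at most $4\sqrt{k\tau\,\mathrm{TV}(s)}$. Both bounds therefore persist when $\mathrm{TV}(s)\le ck^{-1-d/2}$ with $c$ small. ∎

### E. Proofs of Theorems 2 and 3

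*Proof of Theorem 2:* By a shift, take $s=0$. Apply (12) to $\rho^*$ with $\ell=M$, and work on the event that $V$ is not bad.

Let $u$ be any flow. Let $u^*$ be its projection onto the optimal set $\{w\in\mathcal U:A^Tw=\rho^*\}$, and put $h=u^*-u$. The optimality conditions of this projection give $A\phi=h+\nu$ for some $\phi$, with $\nu$ normal to $\mathcal U$ at $u^*$. On each edge $h_e\nu_e\ge0$, and $g_{u^*}(\phi)\le\|h\|$.

Shift $\phi$ to have median zero. Apply Lemma 6 with $\ell=M$ to $(u^*,\phi_+)$ and to $(-u^*,(-\phi)_+)$, and subtract the two remainders. This gives $\psi$ with $\|\psi\|\le C_dM\|h\|$ and $h_e(A\psi)_e\ge0$ on every edge. Moreover, $h_e(A\psi)_e\ge h_e^2$ except on the contours of small blocked drops.

On such a contour, $h$ points in one direction throughout, so $|h_e|\le|(A^Th)(D)|$. Here $D$ has at most $M^{1/d}$ vertices and lies within distance $M^{1/d}$ of $e$. These edges therefore contribute at most $C_dM^{(d+1)/d}\|A^Th\|^2$ to $\|h\|^2$. Hence
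$$\|h\|^2\le\langle A^Th,\psi\rangle+C_dM^2\|A^Th\|^2.$$
It follows from this and (5) that $\|h\|^2\le C_dM^2\|A^Th\|^2\le CM^2\mathcal E(u)$.

Take $u=u^k$, $w=u^*$ and $m=\lceil CM^2\rceil$ in (7). Then $\Phi^{k+m}\le\Phi^k/2$ for all $k\ge1$, and Lemma 2 completes the proof. ∎

*Proof of Theorem 3:* Call an edge *flat* if $|(Aa)_e|\le(4d+1)\tau$. Fix an integer $\ell\ge1$. Let $N_\ell$ count the vertices whose component of flat edges has more than $\ell$ vertices.

Each such vertex is the root of a tree with $\ell$ flat edges. There are at most $(2d)^{2\ell}$ rooted trees of this size. Exposing the vertices in order shows that each tree is flat with probability at most $((4d+1)\tau)^\ell$. Hence $\mathbb EN_\ell\le3^{-\ell}N$.

Take $w$ as in (15) and (16), with $u=u^k$ and $t=8\ell^2$, and write $x=x(w)$. Since $\|x-a\|_\infty\le2d\tau$, every nonflat edge has $|(Ax)_e|>\tau$. By (15), it is saturated in the direction in which $x$ decreases.

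On components with at most $\ell$ vertices, let $\phi_v$ be the minimum of $x$ over the vertices reachable from $v$ along open flat arcs, including $v$ itself. Elsewhere put $\phi=x$. By (15), $0\le x_v-\phi_v\le2\tau\ell/t<\tau$. By Cauchy–Schwarz, $\|x-\phi\|^2\le\ell^2g_w(x)^2$.

The term $\tau|(A\phi)_e|-w_e(A\phi)_e$ vanishes on nonflat edges and on the flat edges of these components. On each remaining edge it is at most $C$. So (5) and (16) give $\mathcal E(w)\le\Phi^k/8+CN_\ell$.

With $m=\lceil C\ell^2\rceil$, (7) now yields $\Phi^{k+m}\le\Phi^k/2+CN_\ell$. After $\ell$ such blocks, $\mathbb E\Phi^{1+\ell m}\le CN2^{-\ell}$. Choose $\ell$ of order $k^{1/3}$ and use monotonicity. ∎

### F. Proofs of Theorems 4 and 5

*Proof of Theorem 4:* Put $T_j=m_j\beta_j$, so that $T_{j+1}=4T_j$. In stage $j$, $W=\omega_jI-\Sigma$ lies between $\omega_jI/2$ and $\omega_jI$, and $\beta_j\|A\|_2^2\le\omega_j/8$. Young's inequality gives
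$$\frac{\|u\|^2}{2T_j}\le\frac{\|(x,u)\|_H^2}{m_j}\le2\varepsilon\|x\|_\Sigma^2+\frac{3\|u\|^2}{2T_j}.\tag{19}$$

Compare two runs as in Lemma 1, and let $B_j=\Gamma+\|\delta z^0\|_H^2/m_j$ at the start of stage $j$. Lemma 1, convexity and (19) give $\|\delta\bar x_j\|_\Sigma^2\le B_j$ and $\|\delta\bar u_j\|^2\le2T_jB_j$. Therefore
$$B_{j+1}\le\Gamma+(2\varepsilon+\tfrac34)B_j\le\Gamma+\tfrac78B_j.$$
Since $B_1\le2\Gamma$, we have $B_j\le8\Gamma$ for all $j$.

With $r=s$, this reduces the theorem to $s=0$ at an additive cost $C\,\mathrm{TV}(s)$. With $s=r=0$, it shows that the odd flow $\bar u_{j-1}$ is $\sqrt{4T_j}$-Lipschitz. Completed stages have $T_j\le m_j^2\le M^2$, so Lemma 4 supplies a comparison flow $w$ for $\bar u_{j-1}$, with $T=T_j$.

For any $z=(x,w)$, (3) and convexity give
$$\mathcal L(x^i,w)-\mathcal L(x,u^i)\le\tfrac12\|z^{i-1}-z\|_H^2-\tfrac12\|z^i-z\|_H^2.$$
Average over the stage, take $x=x(\bar u_j)$, and use (4) and (19):
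$$\mathcal E(\bar u_j)+\tfrac12\|\bar x_j-x(w)\|_\Sigma^2\le\mathcal E(w)+\frac{\|w-\bar u_{j-1}\|^2}{T_j}+\varepsilon\|x(\bar u_j)-\bar x_{j-1}\|_\Sigma^2.$$
Let $\Psi_j=\mathcal E(\bar u_j)+\frac14\|\bar x_j-x^*\|_\Sigma^2$. By (5),
$$\Psi_j\le2\mathcal E(w)+\|w-\bar u_{j-1}\|^2/T_j+4\varepsilon\Psi_j+8\varepsilon\Psi_{j-1}.$$
Lemma 4 then gives $\mathbb E\Psi_j\le28\varepsilon\,\mathbb E\Psi_{j-1}+CN2^{-jd}$.

Since $28\varepsilon<2^{-d-1}$ and $\mathbb E\Psi_0\le CN$, we obtain $\mathbb E\Psi_j\le CN2^{-jd}$. The latest available index satisfies $2^j\ge ck$. ∎

*Proof of Theorem 5:* Put $\vartheta=\frac12(2k+1)^{-d/2}$, and let $x^\circ$ be the solution for signal $0$. By (18), $|\mathcal R|<N/4$ with probability at least $7/8$. On this event, a plateau value above $t$ forces $t_V>t$. Using (13) with $Q=V$ for both signs,
$$\mathbb P(|x_v^\circ|>\vartheta/4)\le\tfrac1{32}+\tfrac18+2e^{-c\vartheta^2N}\le\tfrac14$$
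when $k\le cM$.

The deviations of the measurements from their mean $a$ are independent of $a$, and their law does not depend on the signal. They can thus be included in the random seed. Under the two signals, the laws of $a$ on the ball of radius $k$ about $v$ have total variation distance at most $1/4$. The output $\hat x$ therefore satisfies
$$\mathbb P_s(\hat x_v-s_v\ge\vartheta/2)+\mathbb P_{s+\vartheta\mathbf 1}(\hat x_v-s_v<\vartheta/2)\ge\tfrac34.$$
Hence the probabilities of $|\hat x_v-s'_v-x_v^\circ|\ge\vartheta/4$, for $s'=s$ and $s'=s+\vartheta\mathbf 1$, sum to at least $1/4$.

Summing over $v$, one of the two signals has $\mathbb E\|\hat x-s'-x^\circ\|^2\ge N\vartheta^2/128$. By Lemma 1, its solution satisfies $\|x^*-s'-x^\circ\|^2\le4\tau N\,\mathrm{TV}(s)$. The triangle inequality completes the proof. ∎

## References

[1] Y. Liu, J. Geng, F. Shang, W. An, H. Liu, and Q. Zhu, "Loopless variance reduced stochastic ADMM for equality constrained problems in IoT applications," *IEEE Internet Things J.*, 2022, doi: 10.1109/JIOT.2021.3095561.

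[2] S. Zheng and J. T. Kwok, "Fast-and-light stochastic ADMM," in *Proc. IJCAI*, 2016.

[3] Y. Liu, F. Shang, and J. Cheng, "Accelerated variance reduced stochastic ADMM," in *Proc. AAAI*, 2017.

[4] W. H. Yang and D. Han, "Linear convergence of the alternating direction method of multipliers for a class of convex optimization problems," *SIAM J. Numer. Anal.*, vol. 54, 2016.

[5] B. He and X. Yuan, "Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective," *SIAM J. Imaging Sci.*, vol. 5, 2012.

[6] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *J. Math. Imaging Vis.*, vol. 40, 2011.

[7] M. Jacobs, F. Léger, W. Li, and S. Osher, "Solving large-scale optimization problems with a convergence rate independent of grid size," arXiv:1805.09453.

[8] T. Aspelmeier, C. Charitha, and D. R. Luke, "Local linear convergence of the ADMM/Douglas–Rachford algorithms without strong convexity and application to statistical imaging," arXiv:1508.04468.

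[9] O. Fercoq, "Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient," arXiv:2206.03041.

[10] Y. Xu, M. Liu, Q. Lin, and T. Yang, "ADMM without a fixed penalty parameter: Faster convergence with new adaptive penalization," in *Proc. NIPS*, 2017.

[11] I. Anagnostides and T. Sandholm, "Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: A smoothed analysis," arXiv:2410.21636.

[12] R. Berthier, F. Bach, and P. Gaillard, "Accelerated gossip in networks of given dimension using Jacobi polynomial iterations," *SIAM J. Math. Data Sci.*, vol. 2, 2020.

[13] A. Chambolle, "Total variation minimization and a class of binary MRF models," in *Proc. EMMCVPR*, 2005.

[14] J. Z. Imbrie, "The ground state of the three-dimensional random-field Ising model," *Commun. Math. Phys.*, vol. 98, 1985.

[15] J. Ding and Z. Zhuang, "Long range order for random field Ising and Potts models," *Commun. Pure Appl. Math.*, vol. 77, 2024.

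[16] M. Aizenman, M. Harel, and R. Peled, "Exponential decay of correlations in the 2D random field Ising model," arXiv:1907.06459.

[17] D. S. Fisher, J. Fröhlich, and T. Spencer, "The Ising model in a random magnetic field," *J. Stat. Phys.*, vol. 34, 1984.

[18] J. Nash, "Continuity of solutions of parabolic and elliptic equations," *Amer. J. Math.*, vol. 80, 1958.

[19] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[20] Á. Timár, "Boundary-connectivity via graph theory," *Proc. Amer. Math. Soc.*, vol. 141, 2013.
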